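# Reusing Sketches in Adversarial Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adversarial sketch model of Mironov, Naor and Segev, two parties with no common secret compress adversarially chosen sets of size at most $K$, and then compare them once. Sketches of about $\sqrt K$ bits are necessary and sufficient. We study what happens when the sets keep changing and are compared repeatedly, while a computationally unbounded adversary reads every message before choosing the next updates. Keeping a separate sketch for each comparison stops being sublinear after $\sqrt K$ comparisons.

We show that reuse costs almost no space. For sets from a universe of polynomial size, we give an explicit protocol with sketches of size $K^{1/2+o(1)}$ that supports any fixed polynomial number of comparisons. With high probability, every comparison decides equality and approximates the size of the symmetric difference within $1+\rho$, for any constant $\rho>0$.

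Reuse does cost communication. A protocol with $s$-bit sketches that supports $288s$ equality tests must communicate $\Omega(K/s)$ bits in some test, provided that the universe has at least $2K$ elements. Our protocol matches this trade-off up to a factor $K^{o(1)}$ for all sketch sizes between $\sqrt K$ and $K$.

## 1 Introduction

Massive data sets are seldom compared only once. Two replicas of a database, or the traffic logs of two routers, change continually and are checked against each other at regular intervals. Whoever influences the data may also be able to observe these checks.

**The adversarial sketch model.** Mironov, Naor and Segev [19] introduced a model for a single comparison. An adversary gives Alice and Bob separate sequences of insertions and deletions. Each party maintains a small sketch using private coins, and the two share no secret. They then interact to evaluate a function of their sets. For sets of size at most $K$, equality and the approximate size of the symmetric difference can be computed with sketches of size $\widetilde O(\sqrt K)$ and poly-logarithmic update time and communication. This sketch size is optimal [19].

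**The second comparison.** In these protocols one party announces which entries of an encoding it has stored. An adversary who hears the announcement can move to two distinct sets that agree on those entries. The parties cannot simply choose new entries, because they no longer have the data. They can prepare $Q$ independent sketches in advance, but for $Q\ge\sqrt K$ this is no better than storing the sets. This leads to the following question:

*Can sublinear sketches support any polynomial number of public comparisons, without shared secrets or computational assumptions?*

### 1.1 Our Contributions

We extend the model to $Q$ rounds, each consisting of updates followed by an interaction that the adversary reads (see Section 2). We answer the question affirmatively and determine the trade-off between space and communication.

**A reusable protocol.** Let $N$ be the size of the universe, and let $\Delta$ be the size of the symmetric difference in the current round.

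**Theorem 1.1.** *Let $K\le N$, $Q\geq 1$, $0<\rho\le1$, $0<\delta<1/2$ and $1\le c\le\sqrt K$. Let $H\ge1$ be an integer and put $\lambda=\log(2NQ/\delta)/\rho$. There is an explicit $Q$-round protocol for sets of size at most $K$ with the following properties:*

1. *Against every adversary, with probability at least $1-\delta$, the output of every round lies in $[\Delta,(1+\rho)\Delta]$. In particular, it is zero exactly when the sets are equal.*
2. *The size of the sketches and the computation per interaction are $(K/c)\cdot(KQ)^{1/H}\lambda^{O(H)}$.*
3. *The communication per round is $c\cdot K^{1/H}\lambda^{O(H)}$.*
4. *The update time is $(K/c^2)\cdot\lambda^{O(H)}$.*

Suppose that $N$, $Q$ and $1/\delta$ are polynomial in $K$, that $\rho$ is constant, and that $c=\sqrt K$. For every constant $\gamma>0$, a constant $H$ gives sketches of size $O(K^{1/2+\gamma})$ with poly-logarithmic update time. Taking $H=\lceil\sqrt{\log K}\rceil$ gives size $K^{1/2+o(1)}$ and update time $K^{o(1)}$. Even one round requires size $\Omega(\sqrt K)$ [19].

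**A matching lower bound.** The poly-logarithmic communication of the one-time protocols cannot be retained.

**Theorem 1.2.** *Consider a $Q$-round equality protocol that, against every unbounded adversary, errs with probability at most $1/3$ in each round. Suppose that Alice's sketch has $s\geq 1$ bits and that each interaction uses at most $c$ bits. If $Q\ge288s$, then*
$$s\cdot c\ \ge\ \frac{1}{576}\left(\log\binom NK-3\right).$$
*This holds even if Bob's memory is unlimited.*

In particular, $sc=\Omega(K)$ whenever $Q\ge K$ and $N\ge2K$. Table 1 summarizes the results.

| | Rounds | Size of sketches | Communication per round |
|---|---|---|---|
| Protocols of [19] | $1$ | $\sqrt K$ | $1$ |
| Independent copies of [19] | $Q$ | $Q\sqrt K$ | $1$ |
| Theorem 1.1, for $1\le c\le\sqrt K$ | any polynomial | $K/c$ | $c$ |
| Theorem 1.2 | at least $K$ | at least $K/c$ | $c$ |

Table 1: Bounds up to factors $K^{o(1)}$, for $2K\le N\le\mathrm{poly}(K)$.

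### 1.2 Related Work

The one-time lower bound comes from private-coin simultaneous communication [2, 21]. Cohen and Naor [8] study bounded adversaries in that setting, and relate short protocols to collision resistance and key agreement. We are not aware of earlier bounds for repeated public comparisons of sketched sets.

In adversarially robust streaming [5, 16, 22], one algorithm sees the whole stream and the adversary sees only its outputs. The work closest to ours is by Gribelyuk, Lin, Woodruff, Yu and Zhou [12], who approximate the second moment under insertions and deletions in poly-logarithmic space (see also [11, 13]). We borrow their idea of protecting an old sketch by a learned hypothesis that is represented, recursively, by younger sketches. Their algorithm consults secret sketches of the whole vector at every step. Here the vector is split between parties with no common secret, and any joint consultation is public. If the adversary sees the entire memory, linear space is necessary [1].

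Our building block also uses ideas from private data analysis. Learning a hypothesis so that only mistakes cost privacy follows Hardt and Rothblum [15]. Charging a mistake only to the items involved in it follows [6, 18]; it was used in [7] for cardinality sketches in which each item takes part in a limited number of queries. Correcting a hypothesis separately on classes defined by the learner is in the spirit of multicalibration [17].

Theorem 1.2 is analogous to the lower bound of Naor and Rothblum [20] for online memory checking. Its adversary, like theirs, learns a small secret state by observation. In our setting the second party may run an arbitrary interactive protocol.

### 1.3 Overview of Our Techniques

We describe the case $c=\sqrt K$ and ignore lower-order factors.

**Relaxation 1: Samples that stay secret.** Let $z=x-y$ be the difference of the parties' indicator vectors, so that $\Delta=\|z\|^2$. A search over scales lets us assume that $\Delta\le k$ and allow error $\epsilon k$. Split the past into logarithmically many blocks, and let $x_I,y_I,z_I$ be the changes during block $I$. Then
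$$\|z\|^2=\sum_J\|z_J\|^2+2\sum_{I\text{ before }J}\big(\langle x_I,z_J\rangle-\langle y_I,z_J\rangle\big).$$
Each term is estimated once, when $J$ ends, and no term involves old data of both parties. For $\langle x_I,z_J\rangle$, Bob publishes an entire sketch of $y_J$, which he will never need again. Alice combines it privately with a sample of $x_I$. The entries of $x_I$ are bounded, so the error is proportional to $k$ even when $x_I$ has $K$ non-zero entries.

**Relaxation 2: Free scratch memory.** Alice's answers gradually reveal her sample. With free memory, she could answer from an explicit hypothesis for $x_I$ and use the sample only to detect mistakes. There may be $\sqrt K$ mistakes, while only a few sampled coordinates are relevant to each query. A bound on the total leakage is therefore insufficient.

We give each coordinate a *load*, which counts the corrections it has taken part in, and we test and correct each load class separately. The number of coordinates that reach a given load then decays geometrically. Hence each coordinate needs to take part in only a few corrections, however often it is queried.

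**Storing the hypothesis.** The hypothesis is too large to store. However, its value at a coordinate depends only on that coordinate's history, so it can be followed on a second sample. That sample is protected by a second hypothesis, and so on. A hierarchy of depth $H$, with $Q^{1/H}$ spare samples at each level, lasts for $Q$ queries.

### 1.4 Paper Organization

Section 2 defines the model. Section 3 constructs the estimator for inner products, and Section 4 uses it to prove Theorem 1.1. Section 5 proves Theorem 1.2. Section 6 constructs the threshold test used in Section 3, and Section 7 lists open problems.

## 2 The Multi-Round Adversarial Sketch Model

Alice and Bob start with empty subsets of $[N]$. They have private coins, and any information they share is known to the adversary. Each of the $Q$ rounds has two phases.

**Sketch phase.** The adversary gives each party a sequence of operations, each of which inserts an absent element or deletes a present one. The parties do not communicate. At the end of the phase both sets have size at most $K$; in between they may be larger.

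**Interaction phase.** The parties exchange messages, the last of which contains the output. The adversary reads all messages but cannot alter them. It does not see the parties' memories or coins.

The adversary is computationally unbounded. A party's sketch is its entire memory, including any coins it retains.

**Conventions.** Logarithms are in base two unless written $\ln$. In proving Theorem 1.1 we assume that $H\le\lambda$, since $(KQ)^{1/\lfloor\lambda\rfloor}=O(1)$. We also assume that $N\ge8K$, by enlarging the universe. The notation $O^*(\cdot)$ hides factors $\lambda^{O(H)}$.

We analyze exact random choices. Implementing them with $\lambda^{O(1)}$ bits of precision adds at most $\delta/10$ to the error. Some resource bounds below hold with high probability. They become worst-case bounds if the parties give up when one is exceeded.

## 3 A Reusable Inner-Product Estimator

Fix a bipartite graph with edge set $E\subseteq[N]\times[w]$. We call its right vertices *buckets*. An *estimator* plays the following game.

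First, an adversary supplies a vector $a:E\to\{0,\pm1\}$ with at most $F$ non-zero entries, as a stream of additive updates. Then there are at most $Q$ queries, each proceeding as follows:

1. The estimator privately names a set of buckets.
2. The adversary chooses $v:E\to\{0,\pm\frac12,\pm1\}$ with at most $\kappa$ non-zero entries, at most one in each bucket.
3. A set $P$ is drawn by including each bucket independently with probability $p$. Let $q$ equal $v$ in the buckets of $P$, and zero elsewhere.
4. The estimator is told $q$ in the named buckets only, and outputs an answer. The adversary sees $P$ and the answer.

**Theorem 3.1.** *Let $1/\epsilon\ge2$ be an integer and let $F\ge\kappa$. Suppose that $1/\epsilon$, $\log w$, $\log F$ and $\log(1/\beta)$ are $\lambda^{O(1)}$, and that $p\kappa\ge C\epsilon^{-2}\ln(2HQ/\beta)$ for a sufficiently large constant $C$. There is an estimator and a number $m=O^*(wF/(p\kappa^2))$ such that, against every adversary, the following hold with probability at least $1-\beta$:*

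1. *Every answer is within $40H\epsilon\kappa$ of $\langle a,v\rangle$.*
2. *The space, the number of named buckets and the time per query are $O^*(Q^{1/H}m)$.*
3. *The time per update of $a$ is $O^*(1+m/w)$.*

We use the following lemma, which is proved in Section 6.

**Lemma 3.2.** *Let $u_1,\dots,u_m$ be independent samples from a distribution on a finite set $\Omega$. Let $0<\epsilon,\beta'<1$, let $T,\Lambda\geq 1$, and put $L=\ln(9mT/\beta')$. There is a number $Z$ with $L/\epsilon\le Z=O(L(\Lambda+L)/\epsilon)$, and a randomized test with the following property. The test receives $\psi:\Omega\to[-1,1]$ and a threshold $\theta$, and decides from $\sum_i\psi(u_i)-\theta$ whether to raise an* alarm.

*Suppose that at most $T$ tests are chosen adaptively, with no access to the sample except through their outcomes. Suppose also that in every execution, each $u\in\Omega$ has $\psi(u)\ne0$ in at most $\Lambda$ of the tests that raise an alarm. Then with probability at least $1-\beta'$, all tests satisfy*
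$$\text{alarm}\ \Rightarrow\ m\mathrm E\psi\ge\theta-\tfrac\epsilon3m\mathrm E|\psi|-Z,\qquad\text{no alarm}\ \Rightarrow\ m\mathrm E\psi\le\theta+\tfrac\epsilon3m\mathrm E|\psi|+Z.$$

### 3.1 The Construction

Set
$$B=\lceil Q^{1/H}\rceil,\qquad n=2p\kappa,\qquad\Lambda_i=\big(17\epsilon^{-2}\lceil\log(F\epsilon^{-H})\rceil\big)^i,\qquad\Lambda=\Lambda_H,\qquad\tau=\epsilon n/\Lambda.$$
Let $R$ be the least power of two that is at least $2F/(\epsilon^{H+1}\kappa)$. We apply Lemma 3.2 with $T=2\Lambda Q$ and $\beta'=\beta/(10HQ)$, and choose $m$ so that $m\ge3wRZ/\tau$. Since $Z$ is poly-logarithmic in $m$, this is possible with $m=O^*(wF/(p\kappa^2))$.

**Nodes.** Consider a complete $B$-ary tree with levels $1,\dots,H+1$. The $t$-th query is served by the nodes on the path from the root to the $t$-th leaf.

A node at level $i\le H$ has a *hypothesis* $h_i:E\to[-1,1]$ and a *load* $\ell_i:E\to\{0,\dots,\Lambda_i\}$. Both are zero when the node is activated. Let $X_i=\{e:\ell_i(e)\ge1\}$; the hypothesis will vanish outside $X_i$. Subscripts refer to the nodes on the current path. We also put $h_0=a$, $X_0=\mathrm{supp}(a)$ and $X_{H+1}=\emptyset$. These objects are not stored explicitly.

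The *list* of a node at level $i$ is $X_{i-1}\cup X_i$. Before the node is activated, its list is just its parent's set $X_{i-1}$. Edges join a list in batches. The root's first batch is $X_0$. Every other batch will be contained in the support of a query, and so has at most one edge in each bucket.

**Probes.** Each node has $m$ independent *probes*. The seed of a probe consists of a uniform bucket $b$ and a pairwise independent hash function $\chi:[N]\to[R]$. An edge *matches* the probe if it has the form $(j,b)$ with $\chi(j)=1$.

A probe waits for the first batch of its node's list that contains a matching edge. If there is exactly one such edge, the probe *holds* it from then on. Otherwise the probe never holds an edge.

For a listed edge $e$, write the probability that a fresh seed would hold $e$ as $\omega(e)/(wR)$. The *weight* $\omega(e)\in[0,1]$ depends on the node, and is fixed once $e$ is listed. By pairwise independence,
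$$1-\omega(e)\ \le\ \frac1R\cdot\#\{\text{other edges in the bucket of }e\text{ listed no later than }e\}.\tag{3.1}$$
We write $\omega(g)=\sum_e\omega(e)g(e)$ for a function supported on the list, and likewise $\omega(S)$ for a set.

The root's probes are drawn before $a$ arrives. The probes of all $B$ children of a node are drawn when that node is activated. As soon as a query is answered, we discard the finished nodes and activate, from the top down, the new nodes on the next path. The first path is activated at the start. The named buckets are those of all probes in memory.

**Tests.** Let $g:E\to[-3,3]$ be supported on the list of a node. The node performs $\mathrm{Test}(g,\theta)$ by applying Lemma 3.2 to its probes, with threshold $m\theta/(3wR)$. Here $\psi(u)=g(e)/3$ if the seed $u$ holds $e$, and $\psi(u)=0$ if it holds nothing. By the choice of $m$, the conclusion of the lemma gives
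$$\begin{aligned}\text{alarm}&\ \Rightarrow\ \omega(g)\ge\theta-\tau-\epsilon\,\omega(\mathrm{supp}\,g),\\ \text{no alarm}&\ \Rightarrow\ \omega(g)\le\theta+\tau+\epsilon\,\omega(\mathrm{supp}\,g).\end{aligned}\tag{3.2}$$

Figure 1 describes how a query is answered. In it, $S_r$ always denotes the current set $\{e\in\mathrm{supp}(q):\ell_i(e)=r\}$.

> For $i=1,\dots,H$, the current node at level $i$ performs these steps.
>
> - **Step $0$.** Run $\mathrm{Test}(\mathbf 1_{S_0\cap X_{i-1}},\,2\epsilon n+\tau)$. On an alarm, set $\ell_i=1$ on all of $S_0$.
> - **Step $r$, for $r=1,\dots,\Lambda_i-1$.** For $\sigma=+1$ and then $\sigma=-1$, run
> $$\mathrm{Test}\big(\mathbf 1_{S_r}\cdot(\sigma q\cdot(h_{i-1}-h_i)-2\epsilon),\ \tau\big).$$
> On an alarm, for every $e\in S_r$, add $\sigma\epsilon q(e)$ to $h_i(e)$, truncate the result to $[-1,1]$, and set $\ell_i(e)=r+1$.
>
> Finally, sum $q(e)h_H(e)$ over the probes of the current leaf that hold an edge $e$. Output this sum multiplied by $wR/(mp)$.

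Figure 1: Answering a query.

**Implementation.** A probe at level $i$ that holds $e$ stores the hypothesis and load of $e$ for its own node and for the parent. It updates them from $q(e)$ and the outcomes of the tests. This is all that the tests and the output require.

For a waiting probe, every matching edge is unlisted, so all these values are zero. Such an edge becomes listed exactly when it lies in $\mathrm{supp}(q)$ during a Step $0$ alarm of the node or its parent. The probe notices this because its bucket is named.

It remains to handle the batch $X_0$. While $a$ arrives, each probe of the root maintains three sums over its matching edges: $\sum a(j,b)$, $\sum j\,a(j,b)$ and the fingerprint $\sum a(j,b)\zeta^j$. Here $\zeta$ is a random element of a prime field of size $\Theta(Nm/\beta)$. The first two sums identify the non-zero edge if it is unique. The fingerprint checks whether there is no such edge, or exactly the identified one. A non-zero polynomial of degree at most $N$ has at most $N$ roots, so all checks are correct with probability at least $1-\beta/10$. We analyze the ideal execution in which they are always correct.

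At most $(1+HB)m$ probes are in memory, each of $O^*(1)$ bits, and a query involves at most $2H\Lambda$ tests. By a Chernoff bound, with probability at least $1-\beta/10$ every bucket has $O^*(1+m/w)$ probes of the root. This proves parts 2 and 3 of Theorem 3.1.

### 3.2 The Analysis

**Lemma 3.3.** *With probability at least $1-\beta/5$, every test satisfies (3.2), and every query satisfies $|\mathrm{supp}(q)|\le n$ and $|\langle a,q\rangle-p\langle a,v\rangle|\le\epsilon n$.*

**Proof.** The probes of an internal node affect the execution only through that node's tests. Any seed holds at most one edge in its lifetime, and each alarm with $\psi(u)\ne0$ increases the load of the edge held by $u$. There are therefore at most $\Lambda$ such alarms for each $u$. So Lemma 3.2 applies to each of the at most $HQ$ internal nodes used. The statements about $q$ follow from Bernstein's inequality, since $P$ is drawn after $v$ is chosen. ■

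In the next three lemmata we assume the event of Lemma 3.3.

**Lemma 3.4.** *At all times $|X_i|\le F\epsilon^{-i}$. Hence every list has at most $2F\epsilon^{-H}$ edges.*

**Proof.** Only an alarm in Step $0$ adds edges to $X_i$, and it adds at most $n$. By (3.2), such an alarm implies $(1+\epsilon)\,\omega(S_0\cap X_{i-1})\ge2\epsilon n$. So at least $\epsilon n$ of the added edges belong to $X_{i-1}$. The latter set only grows during the node's lifetime, and thus $|X_i|\le|X_{i-1}|/\epsilon$. ■

The next lemma shows that the cap on the loads is almost never reached.

**Lemma 3.5.** *For a node at level $i\le H$, the edges of load $\Lambda_i$ have total weight at most $1$.*

**Proof.** Fix a time, and for $r\ge1$ let $W_r$ be the weight of the edges of load at least $r$. Write $f=h_{i-1}$ and $h=h_i$. By (3.2), an alarm in Step $r\geq 1$ implies
$$\sum_{e\in S_r}\omega(e)\,\sigma q(e)(f(e)-h(e))\ \ge\ \epsilon\,\omega(S_r).$$
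Truncation does not increase the distance from $f(e)\in[-1,1]$. Hence the correction decreases $\sum_{e\in S_r}\omega(e)(f(e)-h(e))^2$ by at least $2\epsilon^2\omega(S_r)-\epsilon^2\omega(S_r)=\epsilon^2\omega(S_r)$. The corrections made so far in Steps $r,r+1,\dots$ therefore account for a total decrease of at least $\epsilon^2\sum_{r'>r}W_{r'}$.

These corrections involve only edges that have reached load $r$. Follow one such edge from the moment it does so. Its squared error is initially at most $4$, and is never negative. Apart from these corrections, the squared error changes only when $f(e)$ does. That happens at most $\Lambda_{i-1}$ times, and each time the squared error increases by at most $4$. So the net decrease due to the corrections is at most $4+4\Lambda_{i-1}\le8\Lambda_{i-1}$. Summing with weights gives
$$\epsilon^2\sum_{r'>r}W_{r'}\ \le\ 8\Lambda_{i-1}W_r.$$
The sequence $W_r$ is non-increasing, so it at least halves whenever $r$ grows by $16\Lambda_{i-1}/\epsilon^2$. By Lemma 3.4, $W_1\le F\epsilon^{-H}$. The definition of $\Lambda_i$ allows $\lceil\log(F\epsilon^{-H})\rceil$ halvings. ■

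**Lemma 3.6.** *After level $i\le H$ has processed $q$, we have $|\omega(q\cdot(h_{i-1}-h_i))|\le15\epsilon n$.*

**Proof.** Partition $\mathrm{supp}(q)$ into the final classes $S_0,\dots,S_{\Lambda_i}$. An alarm in Step $r$ empties $S_r$, and later steps do not change $S_r$. So a non-empty final class with $r<\Lambda_i$ passed its tests without an alarm.

On $S_0$ we have $h_i=0$, and $h_{i-1}$ vanishes outside $X_{i-1}$. By (3.2), $(1-\epsilon)\,\omega(S_0\cap X_{i-1})\le2\epsilon n+2\tau$. So this class contributes at most $8\epsilon n$ in absolute value.

For $1\le r<\Lambda_i$, the two tests bound the contribution of $S_r$ by $3\epsilon\,\omega(S_r)+2\tau$. These bounds sum to at most $5\epsilon n$. By Lemma 3.5, the last class contributes at most $2\le2\epsilon n$. ■

**Proof of Theorem 3.1.** It remains to prove part 1. We first remove the weights. Fix a query and a node on its path, and let $n_b$ be the number of edges of bucket $b$ on the node's list before the query. During the query, the only edge of $b$ that can join the list is the one in $\mathrm{supp}(q)$. So (3.1) gives
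$$\sum_{\text{listed }e\in\mathrm{supp}(q)}(1-\omega(e))\ \le\ \sum_{b\in P}\min\{1,n_b/R\}.\tag{3.3}$$
The numbers $n_b$ are fixed before $P$ is drawn. Unless the event of Lemma 3.3 has already failed, Lemma 3.4 gives $\sum_bn_b/R\le\epsilon\kappa$. The right side of (3.3) is then at most $2\epsilon p\kappa=\epsilon n$, except with probability $e^{-\epsilon p\kappa/3}$. Together with Lemma 3.6, this gives
$$|\langle h_{i-1}-h_i,q\rangle|\le17\epsilon n\qquad(1\le i\le H).$$

The probes of the current leaf have not affected the execution so far. Their sum has independent terms in $[-1,1]$ with total variance at most $\mu=mn/(wR)$, and $\epsilon^2\mu\ge3\epsilon Z\ge3L$. By Bernstein's inequality, $p$ times the output is within $\epsilon n$ of $\omega(q\cdot h_H)$, except with probability $2e^{-L}$. By (3.3) for the leaf, it is then within $2\epsilon n$ of $\langle h_H,q\rangle$.

Summing over the levels and using Lemma 3.3, the error of the output is at most $(17H+3)\epsilon n/p\le40H\epsilon\kappa$. The failure probabilities, summed over all queries and levels, total at most $\beta$. ■

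## 4 Symmetric Difference Approximation

Choose $\epsilon=\Theta(\rho/(H\log^2(2Q)))$, with a sufficiently small constant and with $1/\epsilon$ an integer. Put $Y=C'\lambda/\epsilon^2$ for a sufficiently large constant $C'$. We first construct a protocol for a single scale $k\le4K$. It processes all updates, but interacts only in some adaptively chosen rounds, called its *checkpoints*.

**Theorem 4.1.** *There is a protocol for scale $k$, within the resource bounds of Theorem 1.1, with the following guarantee. Except with probability $\delta/(2\log(8K))$, it estimates $\Delta$ within $\rho k/20$ at every checkpoint, for as long as $\Delta\le k$ has held at all checkpoints, including the current one.*

We use the following form of the expanders of Guruswami, Umans and Vadhan.

**Theorem 4.2 ([14]).** *For $2k\le N$, $0<\epsilon<1$ and every integer $H\ge1$, there is a bipartite graph on $[N]\times[w]$ with left-degree $D=(2\log N/\epsilon)^{O(H)}$ and $w\le D^2(2k)^{1+1/H}$, in which every set $S$ of at most $2k$ left vertices has at least $(1-\epsilon)D|S|$ neighbors. Each neighbor of a left vertex is computable in time $\mathrm{poly}(\log N,\log D)$.*

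Fix this graph, and note that $w/k=O^*(K^{1/H})$. As in [19], we keep a short linear summary in each bucket. The *summary* of $d\in\mathbb Z^N$ in bucket $b$ is the pair $(\sum_jd_j,\sum_jj\,d_j)$, where $j$ ranges over the neighbors of $b$.

Define $\hat d(j,b)=g$ if this summary equals $(g,jg)$ with $g\in\{\pm1,\pm2\}$, and $\hat d(j,b)=0$ otherwise. Thus $\hat d$ has at most one non-zero edge in each bucket. We regard a vector $a\in\mathbb R^N$ also as a function on edges, by setting $a(j,b)=a_j$.

**Lemma 4.3.** *Let $d\in\{0,\pm1,\pm2\}^N$ have at most $2k$ non-zero entries. Then $\hat d$ has at most $2kD$ non-zero entries, and for every $a\in[-1,1]^N$,*
$$\Big|\frac1D\sum_ea(e)\hat d(e)-\sum_ja_jd_j\Big|\le24\epsilon k,\qquad\Big|\frac1D\sum_e\hat d(e)^2-\sum_jd_j^2\Big|\le24\epsilon k.$$

**Proof.** Let $S=\mathrm{supp}(d)$. The function $\hat d$ vanishes in buckets with no neighbor in $S$, and agrees with $d$ in buckets with exactly one. By expansion, there are at most $\epsilon D|S|$ other buckets, and they receive at most $2\epsilon D|S|$ edges from $S$. So $\hat d$ and $d$ disagree on at most $3\epsilon D|S|\le6\epsilon kD$ edges. Each disagreement changes either sum over edges by at most $4$. ■

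**Small scales.** If $k\le cY$, each party maintains all $w$ summaries of its set, and Bob sends his at each checkpoint. Alice subtracts them from hers and applies Lemma 4.3 to the difference of the indicator vectors. This is deterministic, and uses $O^*(cK^{1/H})$ space and communication. From now on assume that $k>cY$, and put
$$p=cY/k,\qquad\kappa=2kD,\qquad F=8KD.$$

**Blocks.** Number the checkpoints $1,2,\dots$, and let $0$ denote the start. The *block* $J_t$ is the interval $(t-2^\nu,t]$, where $2^\nu$ is the largest power of two dividing $t$. It *opens* just after checkpoint $t-2^\nu$ and *closes* at checkpoint $t$. Blocks of equal length are disjoint.

The binary expansion of $t$ partitions $(0,t]$ into at most $\log(2Q)$ blocks of decreasing lengths, the last of which is $J_t$. We call these blocks *live* at $t$. If $I$ precedes $J$ and both are live, then $I$ was live when $J$ closed.

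Let $x_J$ and $y_J$ be the changes in the parties' indicator vectors during $J$, and let $z_J=x_J-y_J$. The vectors $x_J$ and $y_J$ have entries in $\{0,\pm1\}$, with at most $2K$ non-zero entries each. If $\Delta\le k$ at both ends of $J$, then Lemma 4.3 applies to $z_J$.

**The protocol.** We describe Alice's actions. Bob's are symmetric, except that he does not need the set $P'_J$.

1. When $J$ opens, Alice draws private random sets of buckets $P^A_J$ and $P'_J$, with rates $p$ and $1/c$. For each power of two $l<|J|$, she starts an independent estimator $\mathcal E^A_{J,l}$ from Theorem 3.1.
2. While $J$ is open, she feeds her updates to these estimators, so that their vector is $a=x_J$. She also maintains the summaries of $x_J$ in the buckets of $P^A_J\cup P'_J$, and in the buckets named by the estimators $\mathcal E^A_{I,|J|}$ of the longer live blocks $I$.
3. When $J$ closes, she publishes $P^A_J$ and her summaries in these buckets. From Bob's corresponding message she computes $\hat z_J$ in each bucket of $P^B_J$ for which she has a summary.
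4. She estimates $\|z_J\|^2$ by summing $\hat z_J(e)^2$ over the buckets of $P^B_J\cap P'_J$ and multiplying by $c/(pD)$.
5. For each earlier live block $I$, she queries $\mathcal E^A_{I,|J|}$ with $v=\hat z_J/2$ and $P=P^B_J$. She multiplies the answer by $2/D$ to estimate $\langle x_I,z_J\rangle$.

The parties publish their estimates. They keep the estimates and estimators of a closed block for as long as it is live. Their estimate of $\Delta$ is obtained by substituting into the following identity, where $I$ and $J$ range over the live blocks:
$$\Delta=\sum_J\|z_J\|^2+2\sum_{I\text{ before }J}\big(\langle x_I,z_J\rangle-\langle y_I,z_J\rangle\big).\tag{4.1}$$

**Proof of Theorem 4.1.** Stop the execution just before the first checkpoint with $\Delta>k$, if there is one. Fix an estimator $\mathcal E^A_{I,l}$, and regard the rest of the system as its adversary. We verify that it plays the game of Section 3.

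Its queries come from disjoint blocks that follow $I$. So the buckets it names for a block $J$ are known when $J$ opens, as item 2 of the protocol requires. Item 3 then gives it the values of $q$ in these buckets. The named buckets are never published, and the estimator affects the transcript only through its answers.

The set $P^B_J$ affects no message before $J$ closes. It is therefore independent of $z_J$ and of the estimator's state, and we may regard it as drawn at that moment. Finally, $v$ has at most $\kappa$ non-zero entries by Lemma 4.3, and $p\kappa\ge Y$.

Apply Theorem 3.1 to all $O(Q\log(2Q))$ estimators, with $\beta=\delta/\mathrm{poly}(NQ)$. Together with Lemma 4.3, it shows that every inner product in (4.1) is estimated within $O(H\epsilon k)$.

In item 4, at most $\kappa$ non-zero terms, each at most $4$, are retained independently with probability $p/c$. Since $p\kappa/c\ge Y$, Bernstein's inequality and Lemma 4.3 give error $O(\epsilon k)$, except with probability $e^{-\Omega(\epsilon^2Y)}\le\beta$. The total error in (4.1) is $O(H\epsilon k\log^2(2Q))\le\rho k/20$.

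For the resources, note that $m=O^*((w/k)\cdot K/c)$, and that $O(\log^2(2Q))$ estimators are in memory at a time. With high probability, every published set has $O^*(c\,w/k)$ buckets and every $P'_J$ has $O^*(w/c)$. These sets can be generated in time nearly linear in their sizes, by drawing the gaps between their elements. This gives the bounds on space, computation and communication.

An update touches $D$ buckets, whose summaries and probes are located using search trees. Since $m/w=O^*(K/(ck))$ and $k>c$, the update time is $O^*(K/c^2)$. ■

**Proof of Theorem 1.1.** Run independent copies of Theorem 4.1 for $k=1,2,4,\dots,k_0$, where $2K\le k_0<4K$. In each round, start with $k=k_0$ and hold a checkpoint at scale $k$, obtaining an estimate $\widetilde\Delta$. If $\widetilde\Delta>0.4k$, output $\widetilde\Delta+\rho k/20$. Otherwise continue with scale $k/2$, or output $0$ if $k=1$.

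With probability at least $1-\delta/2$, no copy fails. The condition $\Delta\le k$ always holds at scale $k_0$. If the parties continue below scale $k$, then $\Delta\le0.45k$. So the condition holds at the next scale, and $\Delta=0$ if $k=1$. If they stop at scale $k$, then $\Delta\ge0.35k$, and the output lies between $\Delta$ and $\Delta+\rho k/10\le(1+\rho)\Delta$. ■

## 5 A Lower Bound on Communication

For distributions $U$ and $V$, the Hellinger distance $\mathsf h$ is defined by $\mathsf h^2(U,V)=1-\sum_\pi\sqrt{U(\pi)V(\pi)}$. It is a metric, its square is at most the Kullback–Leibler divergence, and the statistical distance is at most $\sqrt2\,\mathsf h$. We use the cut-and-paste argument of Bar-Yossef, Jayram, Kumar and Sivakumar [3].

**The adversary.** In the first round, the adversary gives Alice a uniformly random set $X$ of size $K$. It never changes her set again. Let $A$ be her memory immediately after these insertions.

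The adversary keeps a record $W_t$, where $W_0$ is the public information, which is independent of $X$. In round $t$ it proceeds as follows:

1. It draws a fresh set $X_t$ from the conditional distribution of $X$ given $W_{t-1}$, and changes Bob's set to $X_t$ by a canonical sequence of operations.
2. It observes the transcript $\Pi_t$.
3. It privately draws a simulated transcript $\Pi'_t$, from a distribution defined below that depends only on $X$ and $W_{t-1}$.
4. It sets $W_t=(W_{t-1},X_t,\Pi_t,\Pi'_t)$.

Condition on a value of $W_{t-1}$. Let $r_A$ be the coins that Alice uses after forming $A$, and let $r_B$ be Bob's coins. Each real transcript imposes one condition on $(A,r_A)$ and a separate condition on $r_B$. Each simulated transcript contributes a likelihood that depends only on $X$. So the conditional distribution has the form $f_1(X,A)f_2(A,r_A)f_3(r_B)$.

It follows that if $A=a$ and Bob's set is changed to $y$, then a transcript $\pi$ has probability $\alpha_a(\pi)\beta_y(\pi)$, whatever the value of $X$. Here $\alpha_a(\pi)$ and $\beta_y(\pi)$ are the conditional probabilities that Alice and Bob, respectively, behave consistently with $\pi$. Still conditioning on $W_{t-1}$, put
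$$\bar\alpha=\mathrm E[\alpha_A],\qquad\bar\beta=\mathrm E[\beta_X],\qquad\beta^a=\mathrm E[\beta_X\mid A=a].$$
The adversary draws $\Pi'_t$ from $\bar\alpha\beta_X$. This is the distribution of a conversation between Bob, holding the true set $X$, and an independent copy of Alice.

**Lemma 5.1.** *Let $\Pi^*_t$ be the transcript obtained if the adversary gives Bob the set $X$ in round $t$, in place of $X_t$. The statistical distance between $\Pi^*_t$ and $\Pi_t$ is at most $\sqrt{8\,I(A;W_t\mid W_{t-1})}$.*

**Proof.** Given $W_{t-1}$ and $A=a$, the transcripts $\Pi_t$, $\Pi'_t$ and $\Pi^*_t$ have distributions $\alpha_a\bar\beta$, $\bar\alpha\beta^a$ and $\alpha_a\beta^a$. Given only $W_{t-1}$, both $\Pi_t$ and $\Pi'_t$ have distribution $\bar\alpha\bar\beta$. By the definition of $\mathsf h$ and the triangle inequality,
$$\mathsf h(\alpha_a\beta^a,\bar\alpha\bar\beta)=\mathsf h(\alpha_a\bar\beta,\bar\alpha\beta^a)\le\mathsf h(\alpha_a\bar\beta,\bar\alpha\bar\beta)+\mathsf h(\bar\alpha\beta^a,\bar\alpha\bar\beta).$$
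Squaring and averaging over $A$ and $W_{t-1}$ gives
$$\mathrm E\,\mathsf h^2(\alpha_A\beta^A,\bar\alpha\bar\beta)\le2I(A;\Pi_t\mid W_{t-1})+2I(A;\Pi'_t\mid W_{t-1})\le4I(A;W_t\mid W_{t-1}).$$
The lemma follows from the convexity of statistical distance and Jensen's inequality. ■

**Proof of Theorem 1.2.** Let $T=288s\le Q$. By the chain rule, $\sum_{t\le T}I(A;W_t\mid W_{t-1})\le s$. So for some $t\le T$, the distance in Lemma 5.1 is at most $\sqrt{8/288}=1/6$.

By correctness, $\Pi^*_t$ ends with `Equal` with probability at least $2/3$. Hence $\Pi_t$ does so with probability at least $1/2$. Correctness against the original adversary now gives $\Pr[X_t=X]\ge1/6$.

On the other hand, fix $W_0$ and the coins used to draw the sets $X_1,X_2,\dots$. These are independent of $X$. Then $X_t$ is a function of at most $2T$ transcripts, so it takes at most $2^{2cT}$ values. Therefore $2^{2cT}/\binom NK\ge1/6$, which gives $576sc\ge\log\binom NK-3$. ■

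## 6 Construction of the Threshold Test

We now prove Lemma 3.2. It combines two known principles: threshold tests with individual charging are differentially private [6, 18], and private algorithms generalize [4, 9, 10]. We include proofs of the forms that we need.

Put $\xi=\epsilon/12$ and $\eta=\xi/(20(\Lambda+L))$. The test raises an alarm with probability $\pi(\eta(\sum_i\psi(u_i)-\theta))$, where $\pi(x)=e^x/(1+e^x)$. We may fix the coins of the process that chooses the tests, so that each test is determined by the earlier outcomes. We may also assume that there are exactly $T$ tests, by padding with $\psi=0$.

**Lemma 6.1.** *If the samples $U$ and $U'$ differ in one position, then every set $\mathcal O$ of outcome sequences satisfies $\Pr_U[\mathcal O]\le e^\xi\Pr_{U'}[\mathcal O]+e^{-L}$.*

**Proof.** Let $u$ and $u'$ be the differing elements. Let $o_t\in\{0,1\}$ indicate an alarm in test $t$, and let $\pi_t$ be its conditional probability under $U$. Call $t$ *relevant* if $\psi_t(u)\ne0$ or $\psi_t(u')\ne0$. All sums below are over relevant tests. By assumption, $\sum o_t\le2\Lambda$.

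Conditioned on the past, $\mathrm E[e^{-o_t}]\le e^{-\pi_t/2}$. So $\exp(\sum(\pi_t/2-o_t))$ has expectation at most $1$ under $U$. By Markov's inequality, $\sum\pi_t\le4\Lambda+2L$ except with probability $e^{-L}$.

Replacing $U$ by $U'$ moves the argument of $\pi$ by at most $2\eta$, and only in relevant tests. We have $|(\ln\pi)'|\le1$ and $|(\ln(1-\pi))'|=\pi$. Moreover, $\pi$ changes by a factor of at most $2$ over such a move. Outside the exceptional event, the logarithm of the likelihood ratio is therefore at most
$$2\eta\sum(o_t+2\pi_t)\le2\eta(10\Lambda+4L)\le\xi.\qquad■$$

**Lemma 6.2.** *Let $\phi:\Omega\to[0,1]$ be determined by the outcomes. Put $S=\sum_i\phi(u_i)$ and $\mu=m\,\mathrm E_u\phi(u)$. Then $|S-\mu|\le4\xi\mu+L/\xi$, except with probability $4me^{-L}$.*

**Proof.** Let $V$ be either $S-e^{3\xi}\mu$ or $e^{-3\xi}\mu-S$. Let $V_i$ be the same expression with $\phi(u_i)$ omitted from $S$. Put $f(y)=\min\{e^{\xi y},e^L\}$. Then $f(V)$ and $f(V_i)$ are within a factor $e^\xi$ of each other.

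Let $u'$ be a fresh sample. For fixed $u_1,\dots,u_m$, the quantity $\phi(u_i)f(V_i)$ is a function of the outcomes with values in $[0,e^L]$. Use Lemma 6.1 to run the tests with $u'$ in place of $u_i$, and then exchange the names of $u_i$ and $u'$. This shows that each of
$$\mathrm E[\phi(u_i)f(V_i)]\qquad\text{and}\qquad\mathrm E[\phi(u')f(V_i)]=\mathrm E[(\mu/m)f(V_i)]$$
is at most $e^\xi$ times the other, plus $1$.

Summing over $i$, each of $\mathrm E[Sf(V)]$ and $\mathrm E[\mu f(V)]$ is at most $e^{3\xi}$ times the other, plus $2m$. For both choices of $V$ we obtain $\mathrm E[Vf(V)]\le2m$.

Now $yf(y)\ge-1/\xi$ for all $y$, and $yf(y)\ge(L/\xi)e^L$ for $y\ge L/\xi$. Hence
$$\Pr[V\ge L/\xi]\le\frac{2m\xi+1}{Le^L}\le2me^{-L}.$$
The lemma follows because $e^{3\xi}\le1+4\xi$ and $e^{-3\xi}\geq 1-4\xi$. ■

**Proof of Lemma 3.2.** Apply Lemma 6.2 to the positive and negative parts of each $\psi$. Except with probability $8me^{-L}$ per test,
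$$\Big|\sum_i\psi(u_i)-m\mathrm E\psi\Big|\le\tfrac\epsilon3m\mathrm E|\psi|+2L/\xi.$$
If $\sum_i\psi(u_i)$ is more than $L/\eta$ away from $\theta$, then the outcome disagrees with the sign of the difference with probability at most $e^{-L}$. Take $Z=2L/\xi+L/\eta$. The total failure probability is at most $9mTe^{-L}=\beta'$. ■

## 7 Concluding Remarks and Open Problems

**Poly-logarithmic overhead.** Each level of the estimator multiplies the maximal load by a poly-logarithmic factor, and this limits the useful depth. Can the size of the sketches be reduced to $\sqrt K\cdot\mathrm{polylog}(NQ)$?

**Multisets and real vectors.** The one-time protocols of [19] extend to multisets and real vectors, and their equality test has perfect completeness. Theorem 1.1 is proved only for sets and has two-sided error. Its proof depends on the entries of $x_I$ being bounded. We do not know whether large multiplicities make reuse inherently more expensive.

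**Few rounds.** Theorem 1.2 applies once the number of rounds exceeds a constant times the sketch size. For $1\ll Q\ll K$, we do not know the smallest sketch that supports $Q$ rounds with poly-logarithmic communication.
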